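# How to be trapped by a Bayesian adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian adversary attacks a machine learning model by sampling a perturbation from a Gibbs distribution. As the inverse temperature $\gamma$ grows, the expected loss under this attack converges to the worst-case loss. Training against such an adversary is therefore a relaxation of minmax adversarial training. Training, however, stops at local minimisers, and we ask where these go as $\gamma\to\infty$.

We show that they need not approach critical points of the minmax problem, even if that problem is strongly convex. At a tie between two attacks, the minmax optimality condition admits weights in $[0,1]$. We determine the larger interval that replaces $[0,1]$ at non-degenerate ties. It depends only on the entropy gap between the attacks and can be a half-line. The resulting traps are locally exponentially stable for the McKean–Vlasov limit of the particle method Abram. In linear regression with $K$ data points, there are at most $2^K-1$ spurious traps, and their risk is at most $\kappa^2\approx1.439$ times the optimum, where $\kappa\tanh\kappa=1$. Both bounds are sharp.

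## 1 Introduction

Predictions of machine learning models can often be altered by small, deliberately chosen changes of the input. The standard defence is to minimise the worst-case loss over a set of admissible perturbations (Madry et al., 2018). This objective is non-smooth and hard to evaluate, which has motivated several relaxations.

One relaxation replaces the maximum by a log-sum-exp, or free energy. It is *gradient consistent*: as the temperature vanishes, its critical points accumulate only at Clarke critical points of the minmax problem, see Lin et al. (2014) and Le (2025). Ding et al. (2024) instead average the loss over a Gibbs distribution, which they interpret as the posterior of a Bayesian adversary. A penalised version of this objective appears in Jagatap et al. (2020). Ding et al. minimise the average with the particle system *Abram*, and prove convergence of its McKean–Vlasov limit under convexity and weak coupling.

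The Gibbs average is known to be less well behaved than the free energy. As the Esscher premium, it is not monotone (van Heerwaarden et al., 1989). As the Boltzmann operator, it is not a non-expansion (Littman, 1996), and value iteration with it can have several fixed points at intermediate temperatures (Asadi and Littman, 2017). For two equally weighted values it reduces to the SiLU function, whose derivative leaves $[0,1]$ (Elfwing et al., 2018). Since the Gibbs average converges uniformly to the maximum, one might expect such defects to become harmless at low temperature.

In this article, we ask which models can be learnt from an increasingly focused Bayesian adversary. We know of no earlier treatment of this question. For problems in which each data point has at most two optimal attacks, both non-degenerate, we

- characterise the limits of critical points and of local minimisers, up to borderline cases, and find *spurious traps* that survive at all low temperatures (Theorem 3.1), and
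- show that these traps attract the McKean–Vlasov limit of Abram, without convexity, weak coupling or a separation of timescales (Theorem 4.1).

Local convergence results are available for Wasserstein gradient flows (Monmarché and Reygner, 2024) and for mean-field descent–ascent (Seo et al., 2026). Abram has neither structure, and we study its linearisation directly. Turning to linear regression, we then

- give sharp bounds on the number and the risk of the traps, and show that the interpolation threshold of Ribeiro et al. (2023) is multiplied by exactly $\kappa\approx1.1997$ (Theorem 5.1).

Section 2 contains the setting. We study critical points in Section 3, the dynamics in Section 4 and regression in Section 5. Section 6 discusses consequences for algorithms, and Section 7 concludes.

## 2 The Bayesian relaxation at low temperature

Consider data $(y_k,z_k)$, $k=1,\dots,K$, with features $y_k\in\mathbb R^n$, and a model with parameter $\theta\in\mathbb R^d$. Let $\Phi_k(\xi,\theta)$ be its loss on the perturbed pair $(y_k+\xi,z_k)$. We assume $\Phi_k\in C^\infty$ and let $B=\{\|\xi\|\le\varepsilon\}$ be the Euclidean ball. We write $\nu(f)=\int f\,\mathrm d\nu$, and $\nabla$ without a subscript refers to $\theta$.

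The Bayesian adversary samples from $\pi_k^\gamma(\mathrm d\xi|\theta)\propto e^{\gamma\Phi_k(\xi,\theta)}\mathbf 1_B(\xi)\,\mathrm d\xi$. The minmax risk and the Bayesian risk are
$$
M(\theta)=\frac1K\sum_k\max_{\xi\in B}\Phi_k(\xi,\theta),\qquad F^\gamma=\frac1K\sum_kF_k^\gamma,\qquad F^\gamma_k(\theta)=\int\Phi_k(\xi,\theta)\,\pi^\gamma_k(\mathrm d\xi|\theta).
$$
Differentiation gives $\nabla F_k^\gamma(\theta)=G_k(\theta,\pi_k^\gamma(\cdot|\theta))$, where
$$
G_k(\theta,\nu)=\nu(\nabla\Phi_k)+\gamma\operatorname{Cov}_\nu(\Phi_k,\nabla\Phi_k).\tag{2.1}
$$
With one particle cloud per data point, the McKean–Vlasov limit of Abram is
$$
\dot\theta_t=-\frac1K\sum_kG_k(\theta_t,\mu_{k,t}),\qquad \mathrm d\xi_{k,t}=\tau\gamma\nabla_\xi\Phi_k(\xi_{k,t},\theta_t)\,\mathrm dt+\sqrt{2\tau}\,\mathrm dW_{k,t}.\tag{2.2}
$$
Here $\xi_{k,t}$ is normally reflected at $\partial B$ and has law $\mu_{k,t}$. Ding et al. take $\tau=1$. A larger $\tau$ models several particle steps per parameter step.

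**Relaxation.** The derivative of $F_k^\gamma$ in $\gamma$ is a variance, and the Gibbs measures concentrate near the maximisers. Hence $F^\gamma\uparrow M$, locally uniformly by Dini's theorem. In particular, limits of *global* minimisers of $F^\gamma$ minimise $M$.

**Traps.** We call $\bar\theta$ a *limiting critical point* if $\nabla F^{\gamma_j}(\theta_j)=0$ for some $\gamma_j\to\infty$ and $\theta_j\to\bar\theta$. We call it a *trap* if, for every large $\gamma$, there is a critical point $\theta_\gamma$ of $F^\gamma$ with positive definite Hessian, and $\theta_\gamma\to\bar\theta$. Either is *spurious* if the Clarke subdifferential $\partial M(\bar\theta)$ does not contain $0$.

### 2.1 Assumptions

An interior maximiser of $\Phi_k(\cdot,\bar\theta)$ is *non-degenerate* if its Hessian $H$ in $\xi$ is negative definite. A maximiser on $\partial B$ is non-degenerate if $\nabla_\xi\Phi_k\ne0$ there and the Hessian $H$ of the restriction to $\partial B$ is negative definite. For $n=1$ the last condition is void, and we set $\det H=1$.

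**Assumption 2.1 (Non-degenerate attacks).** Each $\Phi_k(\cdot,\bar\theta)$ has one or two global maximisers in $B$, and they are non-degenerate.

We call these maximisers *attacks*. Let $S$ be the set of indices $k$ with two attacks. We label the attacks $0$ and $1$. A single attack has label $0$, and so does an interior attack that ties with a boundary attack.

For $\theta$ near $\bar\theta$, the attacks continue smoothly to local maximisers $\xi_{k,i}(\theta)$ with values $\phi_{k,i}(\theta)$. Put $D_k=\phi_{k,1}-\phi_{k,0}$ and
$$
\mathcal L(\theta,\lambda)=\frac1K\Big(\sum_k\phi_{k,0}(\theta)+\sum_{k\in S}\lambda_kD_k(\theta)\Big).
$$
Near $\bar\theta$ we have $M=\max_{\lambda\in[0,1]^S}\mathcal L(\cdot,\lambda)$, and therefore
$$
\partial M(\bar\theta)=\{\nabla\mathcal L(\bar\theta,\lambda):\lambda\in[0,1]^S\}.\tag{2.3}
$$

By Laplace's method (cf. Hwang, 1980), an attack contributes asymptotically $a\gamma^{-\alpha}e^{\gamma\phi}$ to the normalising constant, where
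$$
(\alpha,a)=\Big(\frac n2,\frac{(2\pi)^{n/2}}{|\det H|^{1/2}}\Big)\ \text{in the interior},\qquad(\alpha,a)=\Big(\frac{n+1}2,\frac{(2\pi)^{(n-1)/2}}{|\det H|^{1/2}\|\nabla_\xi\Phi_k\|}\Big)\ \text{on }\partial B.
$$
The *entropy gap* of $k\in S$ is $\Delta_k=\log(a_{k,0}/a_{k,1})$, evaluated at $\bar\theta$, if both attacks are of the same type. Otherwise it is $\Delta_k=\infty$.

For real $\Delta$, the equation $x\tanh((x-\Delta)/2)=2$ has exactly two solutions $x_-<-2$ and $x_+>2$, see Lemma 3.3. We define
$$
I(\Delta)=\Big(\frac12+\frac{x_-}4,\ \frac12+\frac{x_+}4\Big)\supset[0,1],\qquad I(\infty)=(0,\infty).
$$
In particular, $I(0)=\big(\frac{1-\kappa}2,\frac{1+\kappa}2\big)$, where $\kappa=1.19967\ldots$ is the positive solution of $\kappa\tanh\kappa=1$.

**Assumption 2.2 (Enlarged optimality conditions).** The vectors $\nabla D_k(\bar\theta)$, $k\in S$, are linearly independent. There is $\lambda\in\prod_{k\in S}I(\Delta_k)$ with $\nabla\mathcal L(\bar\theta,\lambda)=0$, and $\nabla^2\mathcal L(\bar\theta,\lambda)$ is positive definite on the orthogonal complement of these vectors.

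With $(0,1)$ in place of $I(\Delta_k)$, these are the usual sufficient conditions for a strict local minimum of $M$.

**Example 2.3.** Take $n=d=1$ and $\Phi_k=(y_k+\xi-\theta)^2$, with $K=2$ and $0=y_1<y_2$. This is Example 3.3 of Ding et al. (2024) with a second data point. The risk $M$ is strongly convex, with minimiser $y_2/2$.

At $\bar\theta=0$ we have $S=\{1\}$, $\Delta_1=0$, $\phi_{1,0}=(\theta-\varepsilon)^2$, $D_1=4\varepsilon\theta$ and $\phi_{2,0}=(y_2+\varepsilon-\theta)^2$. Hence $\lambda=1+y_2/(2\varepsilon)>1$. Both assumptions hold if $y_2<(\kappa-1)\varepsilon$.

## 3 Critical points in the zero-temperature limit

Our first result shows that the intervals $I(\Delta_k)$ decide where training can stop.

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(a) Suppose that all $\Delta_k$ are finite, or that the $\nabla D_k(\bar\theta)$ are linearly independent. If $\bar\theta$ is a limiting critical point, then $\nabla\mathcal L(\bar\theta,\lambda)=0$ for some $\lambda\in\prod_{k\in S}\overline{I(\Delta_k)}$.*

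*(b) If Assumption 2.2 holds, then $\bar\theta$ is a trap. It is spurious if and only if $\lambda\notin[0,1]^S$.*

The mechanism resembles latent heat. The adversary leaves a broad attack for a narrow one only when the latter is better by about $\Delta/\gamma$. The switch takes place in a layer of width of order $1/\gamma$. It thus leaves a step in $F^\gamma$ whose height vanishes, but whose slope does not.

We prepare the proof with three lemmas. Fix $k$ and omit it from the notation. If $k\in S$, we cut $B$ into $U_0$ and $U_1$ along the hyperplane bisecting the two attacks at $\bar\theta$, with attack $i$ in $U_i$. Otherwise, $U_0=B$. Let $Z_i=\int_{U_i}e^{\gamma\Phi}\mathrm d\xi$, let $\pi_{(i)}$ be the Gibbs measure conditioned on $U_i$, and let $E_i=\pi_{(i)}(\Phi)$. Estimates are uniform on a small closed ball $\mathcal N$ around $\bar\theta$, and $\tilde O$ hides powers of $\log\gamma$.

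**Lemma 3.2.** *With errors measured in $C^2(\mathcal N)$,*
$$
\log Z_i=\gamma\phi_i-\alpha_i\log\gamma+\log a_i+O(\gamma^{-1/2}),\qquad\gamma E_i=\gamma\phi_i-\alpha_i+O(\gamma^{-1/2}).
$$
*Under $\pi_{(i)}$, every moment of $\gamma(\phi_i-\Phi)$ and of $\sqrt\gamma\|\xi-\xi_i(\theta)\|$ is bounded.*

**Proof.** There are a fixed box $\mathcal Q$ and charts $\Xi_\theta:\mathcal Q\to V_i(\theta)\subset U_i$, jointly smooth in $(u,\theta)$, such that $\Xi_\theta(0)=\xi_i(\theta)$ and
$$
\Phi(\Xi_\theta(u),\theta)=\phi_i(\theta)-Q(u).\tag{3.1}
$$
In the interior, $Q(u)=\|u\|^2$, by the Morse lemma with parameters. On the boundary, $Q(u)=u_1+u_2^2+\dots+u_n^2$ with $u_1\ge0$. To obtain this form, take Morse coordinates $u_2,\dots,u_n$ on $\partial B$, extend them constantly along rays, and set $u_1=\Phi(\varepsilon\xi/\|\xi\|,\theta)-\Phi(\xi,\theta)$.

Choose a smooth cutoff $\psi(\xi)$ that equals one near the attack and is supported in all $V_i(\theta)$, $\theta\in\mathcal N$. For small $\mathcal N$, the difference $\phi_i-\Phi$ is bounded away from zero on $U_i\cap\{\psi\neq1\}$. Up to an error that is exponentially small in $C^2(\mathcal N)$, we thus have
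$$
e^{-\gamma\phi_i}Z_i=\int_{\mathcal Q}e^{-\gamma Q(u)}J(u,\theta)\,\mathrm du,\qquad J=(\psi\circ\Xi_\theta)\,|\det D\Xi_\theta|.
$$
Since $J(u,\cdot)=J(0,\cdot)+O(\|u\|)$ in $C^2(\mathcal N)$, this integral equals $\gamma^{-\alpha_i}(a_i+O(\gamma^{-1/2}))$. Inserting the factor $\gamma Q$ multiplies the leading term by $\alpha_i$. This proves both expansions. The moment bounds follow by inserting powers of $\gamma Q$ and $\sqrt\gamma\|u\|$. $\square$

The switch between two attacks is described by
$$
b(x,\Delta)=xp,\qquad p=\frac1{1+e^{\Delta-x}},\qquad q=p(1-p).
$$
Its partial derivatives are
$$
b_x=p+xq,\qquad b_{xx}=q\big(2+(1-2p)x\big)=(1-p)b_x+p(1-b_x),\tag{3.2}
$$
as well as $b_\Delta=-xq$, $b_{x\Delta}=-q(1+(1-2p)x)$ and $b_{\Delta\Delta}=xq(1-2p)$. Since $q\le e^{-|x-\Delta|}$, all five are $O(1+|\Delta|)$.

**Lemma 3.3.** *For real $\Delta$, the range of $b_x(\cdot,\Delta)$ is $\overline{I(\Delta)}$. On $(x_-,x_+)$ we have $b_{xx}>0$, and $b_x$ has an inverse $\mathsf x(\cdot,\Delta):I(\Delta)\to(x_-,x_+)$. This inverse is jointly continuous and satisfies $|\mathsf x|\le|\Delta|+3$. The endpoints of $I(\Delta)$ are continuous in $\Delta\in(-\infty,\infty]$.*

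**Proof.** We have $b_{xx}=q(2-T(x))$ with $T(x)=x\tanh((x-\Delta)/2)$. The function $T$ is non-positive between $0$ and $\Delta$. On either side of this interval it grows strictly from $0$ to $\infty$, and it exceeds $2$ at distance $3$. Hence $T=2$ has two simple roots $x_\pm$, with $2<|x_\pm|\le|\Delta|+3$.

At a root, $p=\frac12+\frac1x$ and so $b_x=\frac12+\frac x4$. Thus $b_x$ falls from $0$ to $\frac12+\frac{x_-}4$, rises to $\frac12+\frac{x_+}4$, and then falls to $1$. Continuity follows from the implicit function theorem. Finally, $x_+>\Delta$, and $x_-\to-2$ as $\Delta\to\infty$. $\square$

For $k\in S$, define
$$
x_k(\theta)=\gamma(E_1-E_0),\qquad\Delta_k^\gamma(\theta)=x_k(\theta)-\log(Z_1/Z_0).
$$
Let $p_k,q_k,\ell_k,\beta_k$ be the values of $p,q,b_x,b_{xx}$ at $(x_k(\theta),\Delta_k^\gamma(\theta))$. Note that $p_k=\pi^\gamma_k(U_1|\theta)$.

**Lemma 3.4.** *We have $\Delta_k^\gamma(\theta)\to\Delta_k$ as $(\gamma,\theta)\to(\infty,\bar\theta)$. For unit vectors $v\in\mathbb C^d$, with $c_k=v\cdot\nabla D_k(\theta)$,*
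$$
\nabla F^\gamma(\theta)=\nabla\mathcal L(\theta,\ell)+\tilde O(\gamma^{-1}),\tag{3.3}
$$
$$
v^*\nabla^2F^\gamma(\theta)v=v^*\nabla^2\mathcal L(\theta,\ell)v+\frac\gamma K\sum_{k\in S}\beta_k|c_k|^2+\tilde O(\|c\|+\gamma^{-1}).\tag{3.4}
$$
*The derivatives of $\mathcal L$ are taken with its second argument fixed.*

**Proof.** Lemma 3.2 gives, in $C^2(\mathcal N)$,
$$
\begin{aligned}x_k&=\gamma D_k-(\alpha_1-\alpha_0)+O(\gamma^{-1/2}),\\ \Delta_k^\gamma&=(\alpha_1-\alpha_0)(\log\gamma-1)+\log(a_0/a_1)+O(\gamma^{-1/2}).\end{aligned}\tag{3.5}
$$
This proves the first claim. It also shows that $\Delta_k^\gamma=O(\log\gamma)$, with bounded first and second derivatives. For $k\in S$ we have the exact identity
$$
F_k^\gamma=(1-p_k)E_0+p_kE_1=E_0+\gamma^{-1}b(x_k,\Delta_k^\gamma),
$$
while $F_k^\gamma=E_0$ otherwise. Now apply the chain rule, using that the first and second derivatives of $b$ are $\tilde O(1)$. $\square$

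**Proof of Theorem 3.1.** (a) Let $\theta_j\to\bar\theta$ be critical points of $F^{\gamma_j}$. The vectors $\ell(\theta_j)$ are bounded. This follows from Lemma 3.3 if the gaps are finite, and from (3.3) if the gradients are independent. By (3.3) and Lemma 3.3, any accumulation point is a suitable $\lambda$.

(b) By Assumption 2.2, the map $\Psi(\theta,\lambda')=(\nabla\mathcal L(\theta,\lambda'),(D_k(\theta))_{k\in S})$ vanishes at $(\bar\theta,\lambda)$ and has an invertible Jacobian there. On a small closed ball around this point, and for large $\gamma$, consider the equations
$$
\nabla\mathcal L(\theta,\lambda')=\nabla\mathcal L(\theta,\ell(\theta))-\nabla F^\gamma(\theta),\qquad\gamma^{-1}x_k(\theta)=\gamma^{-1}\mathsf x(\lambda'_k,\Delta_k^\gamma(\theta))\quad(k\in S).
$$
By (3.3), (3.5) and Lemma 3.3, they have the form $\Psi=R^\gamma$, with $R^\gamma$ continuous and uniformly $\tilde O(\gamma^{-1})$. Brouwer's theorem, applied to $\Psi^{-1}\circ R^\gamma$, gives a solution $(\theta_\gamma,\lambda^\gamma)=(\bar\theta,\lambda)+\tilde O(\gamma^{-1})$. The second set of equations implies $\ell(\theta_\gamma)=\lambda^\gamma$. The first then gives $\nabla F^\gamma(\theta_\gamma)=0$.

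We claim that at $\theta_\gamma$, for some $c_0>0$,
$$
x_k=O(\log\gamma),\qquad\min\{\beta_k,q_k\}\ge c_0/\log\gamma.\tag{3.6}
$$
The first bound follows from Lemma 3.3. If $\Delta_k$ is finite, then $x_k\to\mathsf x(\lambda_k,\Delta_k)$, so $\beta_k$ and $q_k$ have positive limits.

Let $\Delta_k=\infty$. Since $b_x(\Delta,\Delta)=\frac12+\frac\Delta4$, we eventually have $-3\le x_k<\Delta_k^\gamma$, and hence $p_k<\frac12$. Moreover $x_k\to\infty$, because $\lambda_k>0$ while $b_x(\cdot,\Delta)\to0$ on bounded sets. From $x_kp_k/2\le x_kq_k\le\ell_k$ we obtain $p_k\to0$. By (3.2), both $\beta_k$ and $x_kq_k$ then tend to $\lambda_k$. This proves (3.6).

Suppose that $v^*\nabla^2F^\gamma(\theta_\gamma)v\le0$ for unit vectors $v$ along a sequence $\gamma\to\infty$. Then (3.4) and (3.6) force $\|c\|=\tilde O(\gamma^{-1/2})$, so the error in (3.4) vanishes. An accumulation point $v$ is orthogonal to all $\nabla D_k(\bar\theta)$ and satisfies $v^*\nabla^2\mathcal L(\bar\theta,\lambda)v\le0$. This contradicts Assumption 2.2, so $\bar\theta$ is a trap. The last assertion follows from (2.3) and the uniqueness of $\lambda$. $\square$

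When $\Delta_k=\infty$, one data point can resist an arbitrarily strong pull from the others.

**Example 3.5.** Fit the model $y\mapsto\theta y^2$ by least squares to the points $(\frac14,1)$ and $(R,4R^2)$, with $R\ge2$ and $\varepsilon=\frac34$. The risk $M$ is convex.

At $\bar\theta=2$, the first point has the interior attack $\xi=-\frac14$, with $\phi_{1,0}=1$, and the boundary attack $\xi=\frac34$, with $\phi_{1,1}=(\theta-1)^2$. The second point has the single attack $\xi=-\frac34$. All three are non-degenerate, $\Delta_1=\infty$, and
$$
\lambda=(R-\tfrac34)^2\big(4R^2-2(R-\tfrac34)^2\big)>1.
$$
Hence $2$ is a spurious trap for every $R$, although the required $\gamma$ grows rapidly with $R$. Since $M(2)\ge2R^4$ and $M(4)=O(R^2)$, the ratio of its risk to the optimum is unbounded.

## 4 Longtime behaviour near a trap

At a tie, the Gibbs measure has two separated modes, between which the Langevin dynamics moves very slowly. We therefore cannot treat (2.2) as a perturbation of the gradient flow of $F^\gamma$. The following result needs no quantitative bound on the spectral gap. We write $\pi_k=\pi_k^\gamma(\cdot|\theta_\gamma)$, with $\theta_\gamma$ as constructed above, and identify measures with their densities.

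**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. There is $\gamma_0$ such that for all $\gamma\ge\gamma_0$ and $\tau\ge1$ there are $\delta,C,\eta>0$ with the following property. For a solution of (2.2), put*
$$
\mathsf d_t=\|\theta_t-\theta_\gamma\|+\sum_k\|\mu_{k,t}-\pi_k\|_{H^1(B)}.
$$
*If $\mathsf d_0\le\delta$, then $\mathsf d_t\le C\mathsf d_0e^{-\eta t}$ for all $t\ge0$.*

The theorem covers spurious traps and genuine local minimisers of $M$ alike. We first reduce it to an eigenvalue problem. At $\theta_\gamma$, let
$$
L_kf=e^{-\gamma\Phi_k}\operatorname{div}_\xi(e^{\gamma\Phi_k}\nabla_\xi f),\qquad\mathbf g_k=\nabla\Phi_k-\pi_k(\nabla\Phi_k),\qquad w_k=1+\gamma(\Phi_k-F_k^\gamma).
$$
The operator $L_k$ carries Neumann boundary conditions. It is self-adjoint and negative definite, with compact resolvent, on the space $L^2_0(\pi_k)$ of functions with mean zero. Norms and inner products of functions refer to $L^2(\pi_k)$ unless stated otherwise.

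**Lemma 4.2.** *The conclusion of Theorem 4.1 holds for given $\gamma,\tau$ if there are no $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta\ge0$ and unit vector $v\in\mathbb C^d$ such that*
$$
\zeta+v^*\nabla^2F^\gamma(\theta_\gamma)v=\frac\gamma K\sum_k\langle f_k,w_kg_k\rangle,\qquad g_k=\mathbf g_k\cdot v,\quad f_k=\zeta(\zeta-\tau L_k)^{-1}g_k.\tag{4.1}
$$

**Proof.** A superscript $\theta$ indicates evaluation at $\theta$ instead of $\theta_\gamma$. The ratio $u_k=\mu_k/\pi_k^\theta$ solves the Neumann problem
$$
\partial_tu_k=\tau L_k^\theta u_k-\gamma u_k\,\mathbf g_k^\theta\cdot\dot\theta.
$$
We use the coordinates $v=\theta-\theta_\gamma$ and $h_k=u_k-\pi_k(u_k)$. Conservation of mass gives $u_k=1+h_k-\pi_k^\theta(h_k)$. Expanding (2.1), we find the linearisation
$$
\dot v=-\nabla^2F^\gamma(\theta_\gamma)v-\frac1K\sum_k\pi_k(h_kw_k\mathbf g_k),\qquad\dot h_k=\tau L_kh_k-\gamma\,\mathbf g_k\cdot\dot v.\tag{4.2}
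$$
Its generator on $\mathcal X=\mathbb R^d\times\prod_kL^2_0(\pi_k)$ is a bounded perturbation of $\operatorname{diag}(0,\tau L_1,\dots,\tau L_K)$. It therefore generates an analytic semigroup and has compact resolvent. The nonlinear remainder is a smooth map from $\mathcal X^{1/2}=\mathbb R^d\times\prod_k(H^1\cap L^2_0(\pi_k))$ to $\mathcal X$ that vanishes to second order.

For such equations, the equilibrium is locally exponentially stable in $\mathcal X^{1/2}$ if all eigenvalues have negative real part (Henry, 1981, Theorem 5.1.1). Near the equilibrium, this norm is comparable to $\mathsf d$. The densities so obtained are the laws in (2.2), by uniqueness for the linear Fokker–Planck equation along the path $(\theta_t)$ and for (2.2), whose coefficients are locally Lipschitz.

Let $(v,h)$ be an eigenvector of (4.2) with eigenvalue $\zeta$, where $\operatorname{Re}\zeta\ge0$. The second equation gives $h_k=-\gamma f_k$, so $v\ne0$. Normalising $v$ and multiplying the first equation by $v^*$ yields (4.1). $\square$

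For a function $\varphi$ on $B$, put $\varphi^\circ=\sum_i\pi_{(i)}(\varphi)\mathbf 1_{U_i}$ and $\varphi^\perp=\varphi-\varphi^\circ$. The next lemma expresses that mixing within each mode is fast.

**Lemma 4.3.** *There are $C,c_1>0$, independent of $\gamma$, such that for $f\in H^1(B)$ and bounded $\varphi$,*
$$
|\langle f,\varphi^\perp\rangle|\le C\gamma^{-1/2}\|\nabla_\xi f\|\,\|\varphi\|+Ce^{-c_1\gamma}\|f\|\,\|\varphi\|_\infty.
$$

**Proof.** The measure $e^{-\gamma Q}\mathrm du$ on the box in (3.1) is a product of truncated Gaussian and exponential measures. Its Poincaré constant is $O(\gamma^{-1})$. This order is preserved under bounded changes of density and bi-Lipschitz maps (see Bakry et al., 2014, Chapter 4). Hence it also holds for the Gibbs measure restricted to $V_i$.

Let $\bar f_i$ be the Gibbs mean of $f$ on $V_i$. Since $\pi_{(i)}(\varphi^\perp)=0$, we may replace $f$ by $f-\bar f_i$ on $U_i$. By the Poincaré inequality, the integral over $V_i$ is bounded by the first term. The integral over $U_i\setminus V_i$ is bounded by the second, since $\pi_{(i)}(U_i\setminus V_i)$ is exponentially small and $|\bar f_i|\le\|f\|\,\pi_k(V_i)^{-1/2}$. $\square$

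**Proof of Theorem 4.1.** Suppose that (4.1) has solutions along a sequence $\gamma\to\infty$, with arbitrary $\tau\ge1$. For $\nu>0$, the multiplier $m=\zeta/(\zeta+\tau\nu)$ satisfies $|m|^2\le\operatorname{Re}m\le1$ and $\nu|m|^2\le|\zeta|$. The spectral theorem gives
$$
\|f_k\|^2\le\operatorname{Re}\langle f_k,g_k\rangle\le\|g_k\|^2,\qquad\|\nabla_\xi f_k\|^2\le\min\{\|\nabla_\xi g_k\|^2,\ |\zeta|\,\|g_k\|^2\}.\tag{4.3}
$$
With $c$ as in Lemma 3.4, define
$$
\rho=\|c\|+\gamma^{-1/2},\qquad N=\max_k\|\nabla_\xi f_k\|,\qquad\mathcal E=\rho(1+\sqrt\gamma N).
$$

*Step 1: reduction to two states.* Fix $k\in S$, omit the index, and let $\chi=\mathbf 1_{U_1}-p$. Then $\|\chi\|^2=q$ and $\chi^2=(1-2p)\chi+q$. Lemma 3.2 gives
$$
\pi_{(i)}(\nabla\Phi)=\gamma^{-1}\nabla\log Z_i=\nabla\phi_i+O(\gamma^{-1}),\qquad\gamma\operatorname{Cov}_{\pi_{(i)}}(\Phi,\nabla\Phi)=\nabla E_i-\pi_{(i)}(\nabla\Phi)=O(\gamma^{-1}).
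$$
Hence $g^\circ=(c_k+O(\gamma^{-1}))\chi$. As $w^\circ=1+x\chi$, we obtain
$$
(wg)^\circ=w^\circ g^\circ+O(\gamma^{-1})=\omega g^\circ+\text{const}+O(\gamma^{-1}),\qquad\omega=1+(1-2p)x.
$$
By (3.2) and (3.6), we have $\beta=(1+\omega)q$ and $\omega=\tilde O(1)$.

The moment bounds of Lemma 3.2 give $\|g\|_{L^4}=O(\rho)$ and $\|w\|_{L^4}=\tilde O(1)$. Also, $g$ and $wg$ are uniformly $O(\gamma)$, and $\|f\|=O(\rho)$ by (4.3). By Lemma 4.3, both $\langle f,g^\perp\rangle$ and $\langle f,(wg)^\perp\rangle$ are $\tilde O(\mathcal E/\gamma)$. Since $f$ has mean zero,
$$
\langle f,wg\rangle=\omega\langle f,g^\circ\rangle+\tilde O(\mathcal E/\gamma).\tag{4.4}
$$
For $k\notin S$ the function $(wg)^\circ$ is constant, and the same estimates give $\langle f,wg\rangle=\tilde O(\mathcal E/\gamma)$.

*Step 2: positivity.* For $k\in S$, let $t=\operatorname{Re}\langle f,g^\circ\rangle$ and $r=|\langle f,g^\perp\rangle|$. By (4.3), $0\le\|f\|^2\le t+r$. Together with $2t\le\|f\|^2+\|g^\circ\|^2$, this gives $-r\le t\le\|g^\circ\|^2+r$. Moreover, $\|g^\circ\|^2=q|c_k|^2+O(\rho/\gamma)$. Thus (4.4) implies
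$$
\operatorname{Re}\langle f,wg\rangle\le\max\{\omega,0\}\,q|c_k|^2+\tilde O(\mathcal E/\gamma).
$$
Now $\beta-\max\{\omega,0\}q=\min\{\beta,q\}$. Taking real parts in (4.1) and using (3.4) and (3.6), we arrive at
$$
\operatorname{Re}\zeta+v^*\nabla^2\mathcal L(\theta_\gamma,\lambda^\gamma)v+\frac{c_0\gamma}{K\log\gamma}\|c\|^2\le\tilde O(\mathcal E).\tag{4.5}
$$

*Step 3: the error vanishes.* Since $\nabla_\xi g_k$ is bounded, (4.3) gives $N=O(1)$. Then (4.5) yields $\gamma\|c\|^2\le\tilde O(1+\sqrt\gamma\|c\|)$, and so $\rho=\tilde O(\gamma^{-1/2})$.

Returning to (4.1) and (3.4), we find $|\zeta|=\tilde O(1+\gamma\rho^2)=\tilde O(1)$. The last bound in (4.3) now gives $N=\tilde O(\gamma^{-1/2})$, and hence $\mathcal E=\tilde O(\gamma^{-1/2})$.

Thus $c\to0$ and the right-hand side of (4.5) vanishes. An accumulation point $v$ is orthogonal to all $\nabla D_k(\bar\theta)$ and satisfies $v^*\nabla^2\mathcal L(\bar\theta,\lambda)v\le0$. This contradicts Assumption 2.2, applied to the real and imaginary parts of $v$. Lemma 4.2 completes the proof. $\square$

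## 5 Adversarial linear regression

Let $n=d$ and $\Phi_k=(z_k-\theta\cdot(y_k+\xi))^2$. With the residuals $r_k(\theta)=z_k-\theta\cdot y_k$, the minmax risk is the convex function
$$
M(\theta)=\frac1K\sum_k\big(|r_k(\theta)|+\varepsilon\|\theta\|\big)^2.
$$
If the features are linearly independent and $z\ne0$, let $\theta^\dagger=\sum_kt_ky_k$ be the minimum-norm interpolator, and let $\bar\varepsilon=\|\theta^\dagger\|/(K\max_k|t_k|)$. Ribeiro et al. (2023, Theorem 1) show that $\theta^\dagger$ minimises $M$ if and only if $\varepsilon\le\bar\varepsilon$.

**Theorem 5.1.** *(a) For all data and all $\varepsilon>0$, every limiting critical point satisfies $M(\bar\theta)\le\kappa^2\min M$, and at most $2^K-1$ of them are spurious.*

*(b) Let the features be linearly independent and $z\neq0$. Then $\theta^\dagger$ is a trap if $\varepsilon<\kappa\bar\varepsilon$, and it is not a limiting critical point if $\varepsilon>\kappa\bar\varepsilon$.*

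*(c) Both bounds in (a) are sharp. Let the features be orthonormal, let $z_k=\pm1$, and put $\hat\varepsilon=\varepsilon\sqrt K$.*

- *If $1<\hat\varepsilon<\kappa$, there is a trap with risk $\hat\varepsilon^2\min M$.*
- *If $1<\hat\varepsilon\le1+\frac1{7K}$, there are exactly $2^K-1$ spurious traps.*
- *If $\hat\varepsilon=\frac{15}{14}$, at least $2^{K-1}$ traps have risk above $1.14\min M$.*

In particular, *every* data set in (b) has a spurious trap for all $\varepsilon\in(\bar\varepsilon,\kappa\bar\varepsilon)$. We start the proof by specialising Theorem 3.1.

**Lemma 5.2.** *Let $\bar\theta\ne0$, $m_k=|r_k(\bar\theta)|+\varepsilon\|\bar\theta\|$ and $S=\{k:r_k(\bar\theta)=0\}$. Consider the condition*
$$
\sum_km_ks_ky_k=\varepsilon\Big(\sum_km_k\Big)\frac{\bar\theta}{\|\bar\theta\|},\qquad s_k=\operatorname{sign}r_k(\bar\theta)\quad(k\notin S).\tag{5.1}
$$
*If $\bar\theta$ is a limiting critical point, then (5.1) holds for some $s$ with $\|s\|_\infty\le\kappa$. If (5.1) holds and $S\neq\emptyset$, then $\bar\theta$ is the unique minimiser of $M$ on $A_S=\{\theta:r_k(\theta)=0\text{ for }k\in S\}$. If, in addition, $\|s\|_\infty<\kappa$ and $(y_k)_{k\in S}$ are linearly independent, then $\bar\theta$ is a trap.*

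**Proof.** The attacks are among the points $\mp\varepsilon\theta/\|\theta\|$, with values $(\varepsilon\|\theta\|\pm r_k)^2$. They are non-degenerate and tie exactly when $k\in S$. In that case $\Delta_k=0$ by symmetry, and $D_k=4\varepsilon\|\theta\|r_k$.

With $s_k=2\lambda_k-1$, the equation $\nabla\mathcal L=0$ is (5.1), and $\lambda_k\in I(0)$ means $|s_k|<\kappa$. On $A_S$, the function $\mathcal L(\cdot,\lambda)$ agrees with $M$ near $\bar\theta$. If $S\ne\emptyset$, then $M$ is strongly convex on $A_S$, because one of its convex summands equals $\varepsilon^2\|\theta\|^2/K$ there. All claims now follow from Theorem 3.1. $\square$

At the origin every perturbation is optimal, so Assumption 2.1 fails. The directional derivatives of $M$ show that $0$ is a minimiser if and only if
$$
\Big\|\sum_kz_ky_k\Big\|\le\varepsilon\sum_k|z_k|,\tag{5.2}
$$
as also noted by Ribeiro et al. (2023).

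**Lemma 5.3.** *If $0$ is a limiting critical point, then it minimises $M$.*

**Proof.** Let $\theta_j=\|\theta_j\|\mathbf e_j\to0$ be critical for $F^{\gamma_j}$, with unit vectors $\mathbf e_j$. We pass to subsequences freely, so that $\mathbf e_j\to\mathbf e$. Changing the sign of a pair $(y_k,z_k)$ does not affect either risk, so we may assume $r_k(\theta_j)\ge0$.

Fix $k$ and write $r=r_k(\theta_j)$, $\varrho=\varepsilon\|\theta_j\|$ and $U=-\mathbf e_j\cdot\xi/\varepsilon$. Under the uniform distribution $P$ on $B$, the variable $U$ has density proportional to $(1-u^2)^{(n-1)/2}$. The Gibbs measure is $\pi\propto e^{-V}P$, where
$$
V=\gamma\varrho(1-U)\big(2r+\varrho(1+U)\big)\ge0.
$$

We first bound $\pi(V^2)$, and may assume $\varrho>0$. With $A=\gamma\varrho(2r+\varrho)$, we have $A(1-U)\le V\le2A(1-U)$ on $\{U\ge0\}$. Replacing $U\geq0$ by $-U$ does not decrease $V$. Since $P(1-U\le\delta)\asymp\min\{\delta,1\}^{(n+1)/2}$, it follows that
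$$
P(V\le m)\le C_nm^{(n+1)/2}P(V\le1)\qquad(m\ge1).
$$
Summing over the sets $\{m-1<V\le m\}$ bounds $\pi(V^2)$ by a constant depending only on $n$.

Let $w=1+\pi(V)-V$. The components of $\xi$ orthogonal to $\mathbf e_j$ average out in (2.1), so
$$
\nabla F_k^\gamma=2\pi\big(w(r+\varrho U)(\varepsilon U\mathbf e_j-y_k)\big)=2r\big(\varepsilon\pi(wU)\mathbf e_j-y_k\big)+O(\varrho).
$$
If $z_k=0$, this tends to zero. If $z_k>0$, let $2\gamma r\varrho\to t\in[0,\infty]$. We claim that $\pi(wU)$ has a limit $\sigma_k\in[0,1]$.

If $t=\infty$, then $V\ge2\gamma r\varrho(1-U)$ shows that $U\to1$ in $L^2(\pi)$, so $\sigma_k=1$. If $t<\infty$, then $V\to t(1-U)$ uniformly. Hence $\sigma_k=\bar u(t)+t\bar u'(t)\ge0$, where $\bar u(t)$ is the mean of $U$ under the normalisation of $e^{tU}P$. For $t=0$ this gives $\sigma_k=0$. For $t>0$, the number $t(1-\bar u(t))$ is the mean of the density proportional to $(v(2t-v))^{(n-1)/2}e^{-v}$ on $(0,2t)$. These densities increase with $t$ in the likelihood ratio order. The derivative of their mean, which is $1-\sigma_k$, is therefore non-negative.

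Summing over $k$ gives $\sum_kz_ky_k=\varepsilon\mathbf e\sum_{z_k>0}\sigma_kz_k$, which implies (5.2). $\square$

**Proof of Theorem 5.1.** (a) By Lemma 5.3, we may assume $\bar\theta\ne0$. For any $\theta$, multiplying (5.1) by $\theta-\bar\theta$ gives
$$
\sum_km_k^2=\sum_km_k\Big(s_kr_k(\theta)+\varepsilon\frac{\theta\cdot\bar\theta}{\|\bar\theta\|}\Big)\le\kappa\sum_km_k\big(|r_k(\theta)|+\varepsilon\|\theta\|\big).
$$
The Cauchy–Schwarz inequality yields $M(\bar\theta)\le\kappa^2M(\theta)$. If $S=\emptyset$, then (5.1) says that $\nabla M(\bar\theta)=0$. Hence a spurious point has $S\neq\emptyset$, and by Lemma 5.2 it is determined by $S$.

(b) At $\theta^\dagger$, the unique solution of (5.1) is $s_k=K\varepsilon t_k/\|\theta^\dagger\|$. Thus $\|s\|_\infty=\varepsilon/\bar\varepsilon$, and Lemma 5.2 applies.

(c) We may assume $z_k=1$. By (5.2), $\min M=M(0)=1$. Since $\bar\varepsilon=K^{-1/2}$ and $M(\theta^\dagger)=\hat\varepsilon^2$, the first claim follows from (b).

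Now let $S$ be any set with $\sigma:=|S|/K\ge7(\hat\varepsilon-1)$. For $0<t\le1$, put
$$
\bar\theta=\sum_{k\in S}y_k+t\sum_{k\notin S}y_k,\qquad\rho=\sqrt{\sigma+(1-\sigma)t^2},\qquad\bar m=\hat\varepsilon\rho+(1-\sigma)(1-t).
$$
Here $\bar m$ is the average of the $m_k$. For $t<1$, condition (5.1) holds if
$$
h(t):=\frac{\hat\varepsilon\bar mt}\rho-(1-t)-\hat\varepsilon\rho=0,\qquad s_k=\frac{\bar m}{\rho^2}\quad(k\in S).
$$
We have $h(1)=\hat\varepsilon(\hat\varepsilon-1)>0$. The bounds $\rho\ge t$ and $\rho\ge1-(1-\sigma)(1-t)$ give
$$
h(t)\le\hat\varepsilon(\hat\varepsilon-1)-(1-t)\big((\hat\varepsilon-1)^2+2\hat\varepsilon\sigma\big),
$$
which is negative at $t=\frac{13}{14}$. Hence $h$ has a root $t\in(\frac{13}{14},1)$. At this root,
$$
1<s_k=\frac1t+\frac{1-t}{t\hat\varepsilon\rho}\le\frac1{t^2}<\frac{196}{169}<\kappa\qquad(k\in S).
$$
By Lemma 5.2 and Theorem 3.1(b), $\bar\theta$ is a spurious trap. Its set of ties is $S$, so different sets give different traps.

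If $\hat\varepsilon\le1+\frac1{7K}$, every non-empty $S$ is admissible. If $\hat\varepsilon=\frac{15}{14}$, every $S$ with $|S|\ge K/2$ is admissible. In that case $\bar m\ge\hat\varepsilon-(\hat\varepsilon-1)(1-\sigma)(1-t)\ge\frac{419}{392}$, and so $M(\bar\theta)\ge\bar m^2>1.14$. $\square$

## 6 Algorithmic considerations

**Basins of attraction.** The barrier that creates a trap becomes thin as $\gamma$ grows. For a single tie, the trap nevertheless captures a fixed open set of initial values of the gradient flow.

**Proposition 6.1.** *Let Assumptions 2.1 and 2.2 hold with $|S|=1$ and $\lambda>1$. There is a non-empty open set $\mathcal O$, independent of $\gamma$, such that the solutions of $\dot\theta_t=-\nabla F^\gamma(\theta_t)$ satisfy*
$$
\lim_{\gamma\to\infty}\ \sup_{\theta_0\in\mathcal O}\ \limsup_{t\to\infty}\|\theta_t-\bar\theta\|=0.
$$

**Proof.** We omit the index of the tie. By the second-order sufficient conditions for inequality constraints (Nocedal and Wright, 2006, Theorem 12.6), $\bar\theta$ is a strict local minimiser of $M$ on $\{D\le0\}$. For small $\delta$, we can thus choose $M_1>M(\bar\theta)$ strictly below the minimum of $M$ on $\{\|\theta-\bar\theta\|=\delta,\ D\le0\}$. Set
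$$
\mathcal O=\{\|\theta-\bar\theta\|<\delta,\ D<0,\ M<M_1\}.
$$

Fix $\lambda'\in I(\Delta)$ with $\lambda'>\lambda$, and let $\bar x=\mathsf x(\lambda',\Delta^\gamma(\bar\theta))$. By (3.2), $\bar x\ge4(\lambda'-1)$. Hence (3.5) gives $x(\theta)<\bar x$ on $\mathcal O$ for large $\gamma$.

Since $|b_{x\Delta}|\le b_x$ for $x\ge0$, we have $\ell=\lambda'+O(\delta)$ on the part of $\{x(\theta)=\bar x\}$ inside the $\delta$-ball. There, by (3.3),
$$
\gamma^{-1}\nabla x\cdot\nabla F^\gamma=K^{-1}(\lambda'-\lambda)\|\nabla D(\bar\theta)\|^2+O(\delta)+o(1)>0.
$$
The flow cannot cross this surface, so $D(\theta_t)\le\tilde O(\gamma^{-1})$ while it stays in the ball. Since it decreases $F^\gamma$, and $F^\gamma\to M$ uniformly, it cannot reach the boundary of the ball either.

Its accumulation points are therefore critical points of $F^\gamma$ in this region. Let $\theta'$ be a limit of such points as $\gamma\to\infty$. By (3.3), their multipliers $\ell$ equal $\lambda+O(\delta)$. This excludes $D(\theta')<0$, which would force $\ell\to0$. Thus $\theta'$ and a limiting multiplier form a zero of the map $\Psi$ from Section 3 near $(\bar\theta,\lambda)$. As $\Psi$ is locally injective, $\theta'=\bar\theta$. $\square$

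**The covariance term.** Without the covariance in (2.1), the stationary states of (2.2) correspond to critical points of the free energy
$$
\Lambda^\gamma=\frac1{K\gamma}\sum_k\log\Big(\frac1{|B|}\int_Be^{\gamma\Phi_k}\mathrm d\xi\Big)=\frac1\gamma\int_0^\gamma F^{\gamma'}\,\mathrm d\gamma'.
$$
This relaxation is gradient consistent (Lin et al., 2014; Le, 2025), so it has no spurious traps. The second expression is the classical thermodynamic integration formula. It identifies $\Lambda^\gamma$ as the risk against a Bayesian adversary whose inverse temperature is uniform on $[0,\gamma]$.

Merely damping the covariance by a factor $\vartheta\in(0,1)$ is not enough. The objective then becomes $\vartheta F^\gamma+(1-\vartheta)\Lambda^\gamma$. In Example 2.3, Lemmas 3.2 and 3.4 show that its derivative at $\theta=x/(4\varepsilon\gamma)$ tends to $2\varepsilon(p+\vartheta xq-\lambda)$, with $p,q$ evaluated at $(x,0)$. This limit is negative at $x=0$. At a fixed $x$ with $\vartheta xp>1$, it is positive once $y_2$ is small. For such $y_2$, there are still local minimisers that converge to the non-critical point $0$.

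## 7 Conclusions

The Bayesian adversarial risk converges to the minmax risk, but its local minimisers obey a weaker optimality condition in the limit. We have identified this condition at non-degenerate ties of two attacks and shown that the additional solutions attract the mean-field dynamics of Abram. For linear regression we have found their largest possible number and cost.

Outside linear regression, we have not treated degenerate attacks or ties of three or more attacks on one data point. The neighbourhood in Theorem 4.1 depends on $\gamma$, and we have not estimated how long a finite or discretised particle system remains in a trap.
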